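\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\F{\overline{\mathbb P}}
\def\G{{\mathcal G}}
\def\ind{{\mathbf 1}}
\def\eps{\varepsilon}

\title{Instability Far Below the Spatial Reuse:\\ Opportunistic RTS/CTS on Random Regular Graphs of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The spatial reuse of a wireless network is the number of transmissions per node and per slot when all nodes are saturated. We ask whether nodes fed by exogenous traffic can count on this throughput. We study the idealized slotted RTS/CTS protocol of Bermolen, Jonckheere, Larroca and Moyal, in which a sender hands its packet to any available neighbor. On a large random $d$-regular graph its spatial reuse is about $(\log d)/(2d)$. We compare it with the guaranteed rate, the largest per-node rate below which all independent Bernoulli traffic is stable. If the graph is redrawn at every slot, the two quantities are equal. If the graph is drawn once and $d$ is large, we prove that the guaranteed rate has order $1/d$, a vanishing fraction of the spatial reuse. The instability occurs for a suitably chosen set of identical, independent sources, the other nodes acting only as receivers. The constants are absolute but very large.
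\end{abstract}

\maketitle

\section{Introduction}

Decentralized medium access is usually evaluated in saturation. Every node is assumed to hold a packet at all times, and one counts the transmissions that take place together. The normalized count, called the \emph{spatial reuse}, is a property of a single slot and can often be computed. What one wants from it, however, is a statement about queues: how much traffic may each node offer before some buffer grows without bound?

We study this question for the model of Bermolen, Jonckheere, Larroca and Moyal~\cite{bjlm}. In each slot the nodes wake up in random order. A node that is not blocked sends Ready To Send (RTS) frames until a neighbor answers with a Clear To Send (CTS), and the pair then blocks both neighborhoods. In~\cite{bjlm} the spatial reuse of this protocol is computed on configuration models. The main scenario there is a rapidly changing graph, but the method is also applied to fixed graphs, and access probabilities are proposed as service speeds for a network with random traffic.

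Earlier work on the two sides of the question falls into three groups.
\begin{itemize}
\item Saturated slotted networks are parking processes. These have been analyzed on trees and lattices~\cite{ps}, on Poisson point processes~\cite{nb} and on configuration models~\cite{bjm,bjl}. Queues play no role in these works.
\item For buffered users who all interfere with each other, mean-field arguments describe the stability region of large systems~\cite{bmp}.
\item For buffered users on a graph less is known, because the dynamics are not monotone: emptying a queue helps its neighbors and may hurt theirs. For slotted CSMA without receivers, Shneer and Stolyar~\cite{ss1} prove stability on lines and circles below the rate $2/5$, and conjecture that the saturated throughput is the threshold on the circle. For a more conservative, monotone protocol they prove stability up to the saturated throughput on every regular graph~\cite{ss2}. In continuous time, van de Ven et al.~\cite{vdv} give an example that is unstable although every node offers less than its saturated throughput; see also~\cite{bf}.
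\end{itemize}
The example of~\cite{vdv} is the closest precedent for our result. It leaves open how large the discrepancy can be, and whether it occurs on the homogeneous, locally tree-like graphs for which the spatial reuse can be computed.

Our contributions are as follows. We first show that when an exchangeable random graph is redrawn at every slot, the spatial reuse is exactly the rate that can be guaranteed to all nodes (Sec.~\ref{sec:prelim}). For $d$-regular graphs this rate is $(\log d)/(2d)+O(1/d)$. Our main result is that on a \emph{fixed} random $d$-regular graph of large degree, the guaranteed rate has order $1/d$ (Sec.~\ref{sec:main}). The saturated analysis thus overstates it by an unbounded factor. The instability needs no bursts, no correlation between sources, no short cycles and no differences in degree. It does need a particular placement of the sources, which we construct in Sec.~\ref{sec:constr}. Its cause is the feature that~\cite{bjlm} added to the parking process, namely the choice of a receiver.

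\section{Context and assumptions}\label{sec:model}

Let $\G$ be a finite graph. At the start of slot $i$, node $v$ holds $Q_v(i)$ packets, and it is \emph{backlogged} if $Q_v(i)>0$. In each slot every node draws an independent timer $T_v$, uniform on $[0,1]$. During the contention period a node is \emph{active}, \emph{blocked} (not active, but adjacent to an active node) or \emph{free}. All nodes start free.

Suppose that at time $T_v$ the node $v$ is backlogged, is free and has a free neighbor. Then it \emph{transmits}: it calls a uniformly chosen free neighbor, both become active, and one packet of $v$ leaves the network. Otherwise nothing happens at time $T_v$. Empty nodes do not contend, but they may be called. With all nodes backlogged, this is the ideal protocol of~\cite[Secs.~2--4]{bjlm}. We use the opportunistic reading given in~\cite[Sec.~6]{bjlm}, in which any neighbor is an acceptable destination.

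Let $S_v(i)$ be the indicator that $v$ transmits in slot $i$. The queues evolve by
\[
Q_v(i+1)=Q_v(i)-S_v(i)+Y_v(i),
\]
where the arrivals $Y_v(i)$ are Bernoulli$(\lambda_v)$, independent over nodes and slots. A node is a \emph{source} if $\lambda_v>0$ and \emph{silent} otherwise. The network is \emph{stable} if this Markov chain has a stationary distribution. Its \emph{guaranteed rate} is
\[
\lambda^*(\G)=\sup\{\lambda:\ \text{the network is stable whenever }\max_v\lambda_v\le\lambda\}.
\]
We use one elementary criterion. If in every state each backlogged node transmits with probability at least $p$, then $\lambda^*\ge p$. Indeed, for rates below $p$ each queue is dominated by a stable single queue, so the laws of $Q(i)$ are tight.

We write $\G_{N,d}$ for a uniform $d$-regular graph on $N$ nodes. We always let $N\to\infty$ first, with $d$ fixed. The constant $c>0$ and the constants in $O(\cdot)$ are absolute.

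\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs redrawn at every slot}

For a random graph on $N$ nodes, let $\theta_N$ be its spatial reuse: the expected number of transmissions in a saturated slot, divided by $N$. The following statement is an analogue of the reshuffling theorem of~\cite[Theorem~4]{ss1}.

\begin{prop}\label{prop:redrawn}
If the graph is drawn independently in each slot from a law invariant under relabeling of the nodes, then the guaranteed rate equals $\theta_N$.
\end{prop}

\begin{proof}
In a saturated slot, number the nodes in the order of their timers, and let $\pi_j$ be the probability that node $j$ transmits. Let $U_j$ be the set of nodes that are free and have a free neighbor after $j-1$ timers have expired. These sets decrease, and the first $j-1$ steps treat nodes $j$ and $j+1$ symmetrically. Hence
\[
\pi_j=\P(j\in U_j)=\P(j+1\in U_j)\ge\P(j+1\in U_{j+1})=\pi_{j+1}.
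\]
A slot with $k$ backlogged nodes is distributed as the first $k$ steps of a saturated slot. So each backlogged node transmits with probability $(\pi_1+\dots+\pi_k)/k\ge\theta_N$. Conversely, the expected number of transmissions never exceeds $N\theta_N$, so equal rates above $\theta_N$ are unstable.
\end{proof}

\subsection{The spatial reuse of regular graphs}

We recall the result of~\cite[Sec.~4]{bjlm}, which uses exponential timers of rate one. Let $\nu_t(j)$ be the limiting proportion of nodes that are unexplored (free, with an unexpired timer) and have $j$ unexplored neighbors. Put
\[
u=\sum_j\nu_t(j),\qquad g=1-\frac{\nu_t(0)}{u},\qquad m=\frac{\sum_jj\nu_t(j)}{u},\qquad m'=\frac{\sum_jj(j-1)\nu_t(j)}{um}.
\]
For $\G_{N,d}$ one has $\theta_N\to\theta(d)=\int_0^\infty ug\,dt$, where $\nu_0$ is the unit mass at $d$ and
\[
\dot\nu_t(j)=-\nu_t(j)-c_1j\nu_t(j)-c_2\big(j\nu_t(j)-(j+1)\nu_t(j+1)\big),
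\]
with $c_1=(m+gm')/m$ and $c_2=m'(m+g(m'-1))/m$.

\begin{prop}\label{prop:theta}
We have $\theta(d)=(\log d)/(2d)+O(1/d)$.
\end{prop}

\begin{proof}
Substitution shows that $\sum_j\nu_t(j)z^j=u(1-q+qz)^d$, where $u_0=q_0=1$ and
\[
\dot u/u=-1-c_1dq,\qquad \dot q/q=-c_1(1-q)-c_2 .
\]
Here $m=dq$, $m'=(d-1)q$ and $(1-g)dq=dq(1-q)^d\le1$. Both right-hand sides therefore equal $-2dq+O(1)$. For $t\le1$ it follows that $u$ and $q$ are both $e^{O(t)}/(1+2dt)$, and that $u(1-g)=O(1/d)$. The integral over $[0,1]$ is thus $(\log d)/(2d)+O(1/d)$. Since $\dot u\le-u$, the rest is at most $u_1=O(1/d)$.
\end{proof}

\section{Guaranteed rate on a large fixed graph}\label{sec:main}

A single saturated slot looks the same whether the graph is redrawn or kept. The queues behave very differently.

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $d_0$ such that, for each $d\ge d_0$, with probability tending to one as $N\to\infty$,
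\[
\frac1{25d}\le\lambda^*(\G_{N,d})\le\frac Cd .
\]
In particular, the ratio $\lambda^*(\G_{N,d})/\theta(d)$ has order $1/\log d$.
\end{theorem}

The upper bound comes from the following deterministic statement.

\begin{theorem}\label{thm:unstable}
There are absolute constants $C$ and $d_0$ with the following property. Let $d\ge d_0$ and $C/d\le\lambda\le d^{-1/2}$. Suppose that the ball of radius $d$ around a node $o$ of $\G$ is isomorphic to a ball of that radius in the $d$-regular tree. Then there is a set of nodes, containing $o$, such that if these nodes have rate $\lambda$ and all others are silent,
\[
\liminf_{i\to\infty}\frac{\E\,Q_o(i)}{i}\ge\frac\lambda2
\]
from every initial state in which the silent nodes are empty. In particular, the network is not stable.
\end{theorem}

Theorem~\ref{thm:unstable} is proved in Sec.~\ref{sec:constr}. For the lower bound we use two standard tools for parking processes, independence of branches and locality along decreasing timers; see~\cite{ps}. In this section each node ranks its neighbors at random and calls the first free one.

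\begin{lemma}\label{lem:early}
Let $d\ge6$ and $t_0=1/(12(d+1))$. Let $H$ be a finite graph with degrees at most $d$ and at most one cycle, in which every backlogged node has degree $d$. Then each node is active at time $t_0$ with probability at most $3t_0$, and each backlogged node transmits with probability at least $t_0/2$.
\end{lemma}

\begin{proof}
We prove the first claim by induction on the number of backlogged nodes. Fix a node $w$ and a backlogged neighbor $s$. At least $d-3$ neighbors $x\ne w$ of $s$ lie in components of $H-s$ that contain no other neighbor of $s$. For each such $x$, run the contention on its component together with $s$, treating $s$ as empty. These runs are independent of each other and of the timer and ranking of $s$. They agree with the true run before $T_s$ for as long as $s$ is free.

By induction, $x$ is free at time $t_0$ in its own run with probability at least $1-3(d+1)t_0=3/4$. The number $Z$ of such free nodes dominates a Binomial$(d-3,3/4)$ variable. So $s$ calls $w$ by time $t_0$ with probability at most
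\[
t_0\,\E\frac1{1+Z}\le\frac{4t_0}{3(d-2)}\le\frac{2t_0}d .
\]
Summing over $s$ and adding $\P(T_w\le t_0)$ gives $3t_0$.

A backlogged node $v$ transmits if $T_v\le t_0$ and, in the run where $v$ is empty, both $v$ and a fixed neighbor are free at time $t_0$. This has probability at least $t_0(1-\frac14-\frac14)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $R$. With probability tending to one, every ball of radius $R+1$ in $\G_{N,d}$ contains at most one cycle, and some ball of radius $d$ is a tree~\cite{bollobas}. The upper bound follows from Theorem~\ref{thm:unstable}.

Let $v$ be backlogged, and empty all nodes at distance greater than $R$ from $v$. By Lemma~\ref{lem:early}, $v$ then transmits with probability at least $1/(24(d+1))$. The decision of a node depends only on its ranking and on earlier decisions within distance $3$. Emptying the distant nodes therefore changes the decision of $v$ only if there is a chain from $v$ of $j=\lceil R/3\rceil$ such steps with decreasing timers. This has probability at most $d^{3j}/j!$. For $d\ge25$ and $R$ large, $v$ thus transmits with probability at least $1/(25d)$ in every state. The last assertion follows from Proposition~\ref{prop:theta}.
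\end{proof}

\section{Construction of an unstable network}\label{sec:constr}

We root the tree at $o$ and combine two effects. First, a source whose children are mostly blocked is likely to call its parent. If silent nodes have about $\mu$ backlogged children, nesting this effect produces nodes that become blocked at an almost deterministic time $\tau$ of order $1/\mu$. Second, such a deadline can be imposed on sources higher in the tree. These transmit with probability about $\tau$, so they are backlogged a fraction $\lambda/\tau$ of the time. Their parents can then have up to $\lambda d/\tau$ backlogged children, which is much more than $\mu$ if $\lambda d$ is a large constant. We repeat until the deadline falls below $\lambda$.

This takes order $\log d$ rounds, and each round multiplies the relative error by an absolute constant. We therefore need deadlines that are sharp up to a power of $d$. Throughout, $d$ is large and
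\[
D=d-1,\qquad \delta=d^{-1/100},\qquad A=\lceil d^{1/2}\rceil,\qquad B=\lceil d^{3/4}\rceil,\qquad \eta=B/D .
\]

\subsection{A recursion with a sharp transition}

Let $a_k=1$ for $k<k_0$ and $a_k=1/80$ for $k\ge k_0$, where $k_0$ is chosen below. For $\kappa\in[1/2,2]$ define nondecreasing functions on $[0,40]$ by
\begin{equation}\label{eq:rec}
h_0^\kappa=0,\qquad h_{k+1}^\kappa(x)=\kappa\int_0^x\frac{a_ke^{-a_ky}}{\eta+e^{-h_k^\kappa(y)}}\,dy .
\end{equation}

\begin{lemma}\label{lem:rec}
There are absolute constants $k_0$ and $C_1\ge1$ such that, for large $d$, one can find $K\le2/\delta$ and $x_*\in[1/3,23]$ with the following property. If $\delta\le\gamma\le1/(2C_1)$ and $|\kappa-1|\le\gamma$, then
\[
h_K^\kappa\big((1-C_1\gamma)x_*\big)\le\tfrac1{10}\log d,\qquad
h_K^\kappa\big((1+C_1\gamma)x_*\big)\ge\tfrac1{300}\,d^{1/20}.
\]
\end{lemma}

\begin{proof}
Write $h_k=h_k^1$ and $\Lambda=\frac1{10}\log d$.

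\emph{First steps.} With $\eta=0$ and all $a_k=1$, the functions $h_k$ increase with $k$ and satisfy $h_k(x)\le x$. Their limit solves $h'=e^{h-x}$ with $h(0)=0$, so it is $h(x)=x$. Fix $k_0$ such that $h_{k_0}(20)>19$ in this case. By continuity, the same inequality holds for small $\eta$.

\emph{Growth.} For $k\ge k_0$ and $x+w\le40$, Eq.~\eqref{eq:rec} gives
\begin{equation}\label{eq:growth}
h_{k+1}(x+w)\ge\frac w{300}\min\big(e^{h_k(x)},1/\eta\big).
\end{equation}
Note that $e^\Lambda\le1/\eta$. Taking $w=2^{-j}$, we find inductively that $h_{k_0+j}(22-2^{1-j})\ge19+2j$, up to the first $j$ with $19+2j>\Lambda$. So $h_{k_1}(22)\ge\Lambda$ for some $k_1$ between $k_0$ and $k_0+\log d$.

\emph{Sharpness.} Let $u_k$ solve $h_k(u_k)=\Lambda$, and let $w=d^{-1/20}$. By \eqref{eq:growth},
\[
h_{k+1}(u_k+w)\ge d^{1/20}/300\ge\Lambda .
\]
Hence $u_{k+1}\le u_k+w$, and $u_k$ exists and is at most $23$ for $k_1\le k\le k_1+\lceil1/\delta\rceil$. The differences $u_k-u_{k+1}$ in this range sum to at most $22$, so one of them is at most $22\delta$. For that $k$, put $K=k+1$ and $x_*=u_K$. Then
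\begin{equation}\label{eq:sharp}
h_K(x_*)=\Lambda,\qquad h_K(x_*+23\delta)\ge d^{1/20}/300 .
\end{equation}
By induction $h_k(1/3)\le1$ for all $k$, so $x_*\ge1/3$.

\emph{Dependence on $\kappa$.} Since $k_0$ is fixed, $|h^\kappa_{k_0}-h_{k_0}|=O(\gamma)$ on $[0,40]$, uniformly in $\eta$. The integrands that define $h^\kappa_{k_0+1}$ and $h_{k_0+1}$, including the factor $\kappa$, thus have ratio $1+O(\gamma)$. Choose $s=1+O(\gamma)$, $s\ge1$, so that this ratio and $\kappa$ both lie in $[s^{-1/2},s^{1/2}]$.

Let $a=1/80$. The function $z\mapsto z^{1/2}e^{-azy}$ is nondecreasing while $zy\le40$. Therefore
\[
se^{-asy}\ge s^{1/2}e^{-ay}\quad(sy\le40),\qquad s^{-1}e^{-ay/s}\le s^{-1/2}e^{-ay}\quad(y\le40).
\]
A change of variables in \eqref{eq:rec} and induction on $k$ now give, for every $k>k_0$,
\[
h_k^\kappa(x)\le h_k(sx)\quad(sx\le40),\qquad h_k^\kappa(x)\ge h_k(x/s)\quad(x\le40).
\]
The same $s$ works for all $k$. Together with \eqref{eq:sharp}, this proves the lemma.
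\end{proof}

\subsection{The set of sources}

Let $C_0\ge1$ be the absolute constant fixed in the proof of Lemma~\ref{lem:gates}. It does not depend on the following choices. Put $M_0=\max(10^4,C_0^{200})$ and $C=24M_0^2$. Given $\lambda\in[C/d,d^{-1/2}]$, let $n_*=\lfloor\log(3x_*/\lambda)/\log M_0\rfloor$, and define $M\in[M_0,M_0^2]$ by $x_*M^{-n_*}=\lambda/3$. For $0\le n\le n_*$ set
\[
\mu_n=M^n,\qquad \tau_0=1,\qquad \tau_n=x_*/\mu_n\quad(n\ge1),\qquad \eps_n=C_0^n\delta .
\]
Since $n_*\le\log d/\log M_0$, we have $\delta\le\eps_n\le d^{-1/200}$. Also $\tau_{n_*}=\lambda/3$, and $\tau_n\ge M\lambda/3$ for $n<n_*$. Finally let
\[
m_{n,k}=\lceil a_k\mu_n\tau_{n-1}/\lambda\rceil,\qquad\text{so that}\qquad d^{1/2}\le m_{n,k}\le D .
\]

We assign types to the nodes recursively. The index $n$ is called the \emph{generation}. Children that are not mentioned are spares.
\begin{itemize}
\item A \emph{spare} is a silent node all of whose descendants are silent.
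\item An $(n,0)$-\emph{gate} is a spare. An $(n,k+1)$-gate is a silent node whose $D$ children are $(n,k)$-relays.
\item An $(n,k)$-\emph{relay} is a silent node with $m_{n,k}$ children that are $(n,k)$-callers.
\item An $(n,k)$-\emph{caller} is a source. Its children are $B$ spares, $A$ stoppers of generation $n-1$, and $D-A-B$ gates of type $(n,k)$.
\item A \emph{stopper} of generation $0$ is a spare. A stopper of generation $n\ge1$ is a silent node with $\lceil8/\lambda\rceil$ children that are feeders of generation $n$.
\item A \emph{feeder} of generation $n$ is a source whose $D$ children are $(n,K)$-gates.
\end{itemize}
The root $o$ is a source whose $d$ children are $(n_*,K)$-gates. All remaining nodes of $\G$ are silent. The sources and their neighbors lie in the tree $\mathcal T$ of depth $n_*(3K+2)+2<d$ around $o$, and $|\mathcal T|\le\exp(d^{1/90})$. No two sources are adjacent, so a source becomes active only by transmitting.

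We realize the choice of receivers as follows. In each slot every node $y$ has, besides its timer, two independent uniform \emph{marks} $\xi_y$ and $\zeta_y$. A transmitting source with $j$ free neighbors calls its parent $y$ if $y$ is free and $\xi_y\le1/j$. Otherwise it calls the free child with the smallest $\zeta$. A node stops being free as soon as one of its marks is consulted, so all choices are uniform.

For a silent node $y$, the \emph{isolated run at $y$} is the contention restricted to the subtree of $y$, with the actual queue lengths, timers and marks. If the parent of $y$ is a source, then in any larger run the subtree of $y$ follows its isolated run until that parent transmits. A gate is never active in its isolated run. We call it \emph{open} while it is free in that run, and \emph{closed} afterwards. It closes when one of its relays first becomes active in the relay's own isolated run. A stopper \emph{fires} when it becomes active in its isolated run.

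\subsection{Comparison with single queues}

For a sequence of events $E(i)$, one per slot, define its frequency by
\[
\F(E)=\limsup_{I\to\infty}\frac1I\sum_{i<I}\P(E(i)).
\]
This is subadditive and invariant under shifts of $i$. We extend the arrivals, timers and marks to all $i\in\mathbb Z$.

Consider a source with queue $Q$, transmissions $S$ and arrivals $Y$. Let $J(i)\in\{0,1\}$ be a fixed function of the timers and marks of slot $i$, with mean $\sigma>\lambda$. The \emph{reference queue} for $J$ is the stationary solution~\cite{loynes} of
\[
Q'(i+1)=Q'(i)-J(i)\ind\{Q'(i)>0\}+Y(i).
\]
It depends only on the past of $J$ and $Y$, it is nonincreasing in $J$, and $\P(Q'>0)=\lambda/\sigma$.

\begin{lemma}\label{lem:compare}
We have
\[
\F(Q>0,\,Q'=0)\le\frac2\sigma\,\F(Q>0,\,J=1,\,S=0),\qquad
\F(Q=0,\,Q'>0)\le\frac1\sigma\,\F(S=1,\,J=0).
\]
\end{lemma}

\begin{proof}
The process $(Q-Q')^+$ moves by steps of size one and is nonnegative. So its number of downward steps is at most its initial value plus its number of upward steps. It goes up only on $E=\{Q>0,J=1,S=0\}$. It goes down on $\{Q>0,Q'=0,J=1\}\setminus E$. As $J(i)$ is independent of $(Q(i),Q'(i))$, the first bound follows. Likewise, $(Q'-Q)^+$ goes up only when $S=1$ and $J=0$, and it goes down when $Q=0$, $Q'>0$ and $J=1$.
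\end{proof}

The proof alternates between two events, defined in every slot.
\begin{itemize}
\item[$W_n$:] Every $(n,K)$-gate is closed at time $(1+\eps_n)\tau_n$, and every feeder of generation $n$ has at least $d^{4/5}$ open children at time $(1-\eps_n)\tau_n$.
\item[$V_n$:] Every caller of generation $n+1$ has a stopper that fires by time $(1+2\eps_n)\tau_n$, and no stopper $y$ of generation $n$ with $\xi_y>d^{-4/5}$ fires by time $(1-\eps_n)\tau_n$.
\end{itemize}
For $n=0$ we let $V_0$ be the sure event. Put $\rho=\exp(-d^{1/25})$ and $\Gamma=\exp(d^{1/80})$. The factor $\Gamma$ exceeds any fixed power of $d|\mathcal T|$, so it absorbs all the union bounds below.

\subsection{From gates to stoppers}

\begin{lemma}\label{lem:stoppers}
For $1\le n<n_*$ we have $\F(V_n^c)\le\Gamma\,(\F(W_n^c)+\rho)$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_n$ and $\eps=\eps_n$, and note that $M\lambda/3\le\tau\le23/M$. On $W_n$, a feeder that transmits by time $(1-\eps)\tau$ has at least $d^{4/5}$ free neighbors. It can then call its parent $y$ only if $\xi_y\le d^{-4/5}$. This gives the second half of $V_n$. For the first half we show that many stoppers have order $1/\tau$ backlogged feeders.

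\emph{Not too many.} Except with probability $|\mathcal T|2^{-B}$, every caller has a spare with $\zeta\le1/2$. In that case no stopper $y$ with $\zeta_y>1/2$ is called by its parent. If $W_n$ also holds, a backlogged feeder $x$ of $y$ transmits whenever
\[
J_x=\ind\{T_x\le(1-\eps)\tau,\ \xi_y>d^{-4/5},\ \zeta_y>1/2\}
\]
equals one: at time $T_x$ none of its neighbors is active and one of its children is free. The mean of $J_x$ is at least $\tau/3>\lambda$. The expected number of feeders of $y$ with a nonempty reference queue is thus at most $\lceil8/\lambda\rceil\cdot3\lambda/\tau\le27/\tau$. With probability at least $9/10$ there are at most $270/\tau$ of them. By Lemma~\ref{lem:compare}, they include all backlogged feeders of $y$, for all $y$, outside an event of frequency $O(d|\mathcal T|)(\F(W_n^c)+\rho)$.

\emph{Not too few.} Let $w=\lfloor1/(10\tau)\rfloor$, so that $w\ge40$ and $1/(20\tau)\le w\le d$. Call a feeder \emph{loaded} if it received a packet in one of the last $w$ slots and its timer exceeded $2\tau$ in all of them. This has probability $(1-(1-\lambda)^w)(1-2\tau)^w\ge\lambda w/2$. The number of loaded feeders of $y$ is binomial with mean at least $4w$. By Chebyshev's inequality it is at least $2w$ with probability at least $9/10$.

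Suppose that $W_n$ held in those $w$ slots. A loaded feeder could then transmit only by calling $y$, and $y$ is called at most once per slot. So out of $2w$ loaded feeders, at least $w$ are still backlogged.

\emph{Firing.} The two events of probability at least $9/10$ depend only on the marks of $y$ and on the arrivals and timers of its feeders. They are therefore independent for different stoppers. Except with probability $e^{-cA}$, both hold for at least half of the stoppers of a given caller. Hence, outside an event of frequency $O(d|\mathcal T|)(\F(W_n^c)+\rho)$, every caller of generation $n+1$ has at least $A/2$ stoppers with between $1/(20\tau)$ and $270/\tau$ backlogged feeders.

Condition on a queue state with this property. For each such stopper, the first timer among its backlogged feeders falls in $((1+\eps)\tau,(1+2\eps)\tau]$ with probability at least
\[
\frac1{20\tau}\cdot\eps\tau\cdot(1-2\tau)^{270/\tau}\ge c\delta ,
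\]
independently over the stoppers. On $W_n$, the feeder concerned has the stopper as its only free neighbor in the isolated run, so the stopper fires. The probability that no stopper of a given caller has such a first timer is at most $e^{-c\delta A/2}\le\rho$.
\end{proof}

\subsection{From stoppers to gates}

\begin{lemma}\label{lem:gates}
For $0\le n<n_*$ we have $\F(W_{n+1}^c)\le\Gamma\,(\F(V_n^c)+\rho)$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_n$, $\eps=\eps_n$ and $\mu=\mu_{n+1}$. All callers, relays and gates below have generation $n+1$. The implied constants do not depend on $M$, $n$ or $k$.

\emph{The queues of the callers.} Let $s$ be a caller with parent $r$. Say that $s$ is \emph{clean} in a slot if all its stoppers have $\xi>d^{-4/5}$. This has probability at least $1-\delta$. A transmitting caller has at least $B$ free neighbors, so $r$ can become active only if $\xi_r\le1/B$. On $V_n$, a backlogged caller therefore satisfies $J_s\le S_s\le J'_s$, where
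\[
J_s=\ind\{T_s\le(1-\eps)\tau,\ s\text{ is clean},\ \xi_r>1/B\},\qquad J'_s=\ind\{T_s\le(1+2\eps)\tau\}.
\]
This holds whatever happens higher in the tree. It also holds for $n=0$, where stoppers never fire and $J'_s=1$. Both indicators have mean $\tau(1+O(\eps))>\lambda$.

Let $X_s^+$ and $X_s^-$ indicate that the reference queues for $J_s$ and $J'_s$, respectively, are nonempty. Then $X_s^-\le X_s^+$, and their means are $q^\pm=(1+O(\eps))\lambda/\tau$. By Lemma~\ref{lem:compare}, outside an event of frequency $O(d|\mathcal T|)\,\F(V_n^c)$,
\begin{equation}\label{eq:sandwich}
V_n\text{ holds, and }X_s^-\le\ind\{Q_s>0\}\le X_s^+\text{ for all callers }s .
\end{equation}

\emph{Induction on $k$.} We consider only times $t\le40/\mu$, and note that $40/\mu\le\tau/2$. Let $\gamma=C_2\eps$ for a large absolute constant $C_2$, and write $h_k^\pm=h_k^{1\pm\gamma}$. Let $H_k$ be the following event: for every source with $(n+1,k)$-gates among its children, and every $t\le40/\mu$, the fraction of those gates that are open at time $t$ lies in
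\[
\big[e^{-h_k^+(\mu t)}-\delta\eta,\ e^{-h_k^-(\mu t)}+\delta\eta\big].
\]
The event $H_0$ always holds. We show that \eqref{eq:sandwich} and $H_k$ imply $H_{k+1}$, outside an event of probability at most $|\mathcal T|\rho$.

Let $r$ be an $(n+1,k)$-relay. In its isolated run, $r$ stays free until one of its callers transmits. Suppose this happens at time $t$, and that the caller has $j$ free neighbors. These are $r$, the $B$ spares, at most $A$ stoppers and the open gates. On $H_k$ we thus have
\[
\omega^-(t)\le\frac1j\le\omega^+(t),\qquad\text{where}\qquad\omega^\pm(t)=\frac{1\pm2\delta}{D\,(\eta+e^{-h_k^\pm(\mu t)})} .
\]
The relay becomes active if $\xi_r\le1/j$ and blocked otherwise. Define two events, both increasing in $t$.
\begin{itemize}
\item[$E_r^-(t)$:] Some clean caller $s$ of $r$ has $X_s^-=1$, $T_s\le t$ and $\xi_r\le\omega^-(T_s)$, and all other callers of $r$ with $X^+=1$ have later timers.
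\item[$E_r^+(t)$:] Some caller $s$ of $r$ has $X_s^+=1$, $T_s\le t$ and $\xi_r\le\omega^+(T_s)$, and all other clean callers of $r$ with $X^-=1$ have later timers.
\end{itemize}
On $V_n$, a clean backlogged caller with timer at most $40/\mu$ transmits if $r$ is still free. So under \eqref{eq:sandwich} and $H_k$,
\begin{equation}\label{eq:virtual}
E_r^-(t)\ \Longrightarrow\ r\text{ is active at time $t$ in its isolated run}\ \Longrightarrow\ E_r^+(t).
\end{equation}

The events $E_r^\pm$ do not involve the actual queues. They depend only on the arrivals and timers of the callers of $r$, and on the marks of $r$ and of those callers' stoppers. They are therefore independent for different relays.

We now estimate their probabilities. The variables $X^\pm$ are independent of the current timers and marks. Each $X_s^-$ is independent of the variables $X^\pm$ of all other callers. The variables $X_s^+$ under $r$ are i.i.d.\ given the past of $\xi_r$. Write $m=m_{n+1,k}$. Since at most one caller can witness $E_r^-(t)$, Jensen's inequality gives the first bound below, and a union bound gives the second:
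\begin{align*}
\P(E_r^-(t))&\ge(1-\delta)\,mq^-\int_0^t\omega^-(y)\,(1-q^+y)^{m-1}\,dy,\\
\P(E_r^+(t))&\le mq^+\int_0^t\omega^+(y)\,\big(1-(1-\delta)q^-y\big)^{m-1}\,dy .
\end{align*}
We have $mq^\pm=(1+O(\eps))a_k\mu$, $\mu y\le40$ and $m\ge d^{1/2}$. Both powers therefore equal $(1+O(\eps))e^{-a_k\mu y}$. Moreover $\P(E_r^+(t))=O(1/B)$. Comparing with \eqref{eq:rec} and taking $C_2$ large enough, we obtain
\begin{equation}\label{eq:gate}
\big(1-\P(E_r^+(t))\big)^D\ge e^{-h_{k+1}^+(\mu t)},\qquad
\big(1-\P(E_r^-(t))\big)^D\le e^{-h_{k+1}^-(\mu t)} .
\end{equation}

For each $(n+1,k+1)$-gate and each sign, consider the first time at which $E_r^\pm$ holds for one of its $D$ relays (infinite if there is none). For a fixed sign, these times are i.i.d.\ over the gates of a source, and there are at least $D/2$ such gates. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart} states that the empirical distribution function of $\ell$ i.i.d.\ variables is uniformly within $z$ of the true one, except with probability $2e^{-2\ell z^2}$. With $z=\delta\eta$ this probability is less than $\rho/2$. Together with \eqref{eq:virtual} and \eqref{eq:gate}, this gives $H_{k+1}$.

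\emph{The last step.} Set $C_0=C_1C_2$, so that $\eps_{n+1}=C_1\gamma$, and recall that $\mu\tau_{n+1}=x_*$. By Lemma~\ref{lem:rec}, on $H_K$ every feeder of generation $n+1$ has at least $D(d^{-1/10}-\delta\eta)\ge d^{4/5}$ open children at time $(1-\eps_{n+1})\tau_{n+1}$. By the same lemma and \eqref{eq:gate}, a given $(n+1,K)$-gate has a relay satisfying $E_r^-((1+\eps_{n+1})\tau_{n+1})$, except with probability $\exp(-d^{1/20}/300)\le\rho$. By \eqref{eq:virtual} the gate is then closed at that time. Summing the exceptional events over the gates and over $k<K$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unstable}}

Start from $\F(V_0^c)=0$ and apply Lemmas~\ref{lem:gates} and~\ref{lem:stoppers} in turn. Since $n_*\le\log d$,
\[
\F(W_{n_*}^c)\le(2\Gamma)^{2n_*}\rho\le d^{-2}.
\]
On $W_{n_*}$, the root can transmit only if $T_o\le(1+\eps_{n_*})\lambda/3$, because after that time it has no free neighbor. Hence
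\[
\F(S_o=1)\le(1+\eps_{n_*})\lambda/3+d^{-2}\le\lambda/2 .
\]
Packets reach $o$ at rate $\lambda$, so $\liminf_i\E\,Q_o(i)/i\ge\lambda/2$.

Suppose finally that a stationary distribution existed. Under it each node $v$ would transmit at rate exactly $\lambda_v$. Silent nodes that are not isolated would then be empty almost surely, since a backlogged node with a neighbor transmits with positive probability. Averaging the bound above over the initial state, by Fatou's lemma, would give $o$ a transmission rate of at most $\lambda/2$, a contradiction. \qed

\section{Conclusions and future works}

For opportunistic RTS/CTS, the spatial reuse is exactly the guaranteed rate when an exchangeable graph is redrawn at every slot. On a fixed random regular graph of large degree $d$, it exceeds the guaranteed rate by a factor of order $\log d$. This is an asymptotic statement: our constants are very large, and the proof says nothing about degrees met in practice.

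The construction relies on silent nodes, and we do not know the stability threshold when every node has the same positive rate. It also remains open whether the same loss occurs for the variant with timeouts of~\cite[Sec.~6.2]{bjlm}, and on spatial interference graphs.

\end{document}
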